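# Block coordinate descent with one-dimensional total variation: the optimal dimension-free oracle rate is $N^{5/2}/K^2$ up to logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We minimize $f+\psi$ over $N$ blocks of variables, where $f$ is convex with block coordinate-wise Lipschitz gradient. The known term $\psi$ is a one-dimensional $\ell_1$ total variation or, more generally, a sum of convex functions of single entries and of differences between corresponding entries of consecutive blocks. We count the number $K$ of block gradients of $f$; operations on $\psi$ are free. Accelerated coordinate descent has rate $N^2/K^2$ for separable $\psi$, and the accelerated full gradient method has rate $N^3/K^2$. For our class, the optimal rate independent of the block dimension is $N^{5/2}/K^2$, up to factors logarithmic in $N$, $K$ and the ratio of the Lipschitz constants. A two-level random coordinate method approaches the global minimum at this rate. The lower bound holds for all randomized methods when $K\ge N^{5/4}$. It uses high-dimensional blocks, a suitable starting point, and either total variation with a large enough weight or monotonicity constraints.**

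## I. INTRODUCTION

This paper determines how far random block coordinate descent can be accelerated on the composite problem

$$F^*=\min_{x\in(\mathbb R^d)^N}F(x):=f(x)+\psi(x). \tag{1}$$

Here $x$ has blocks $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ with entries $x_{ir}$, the function $f$ is convex with block coordinate-wise Lipschitz gradient, and $\psi$ is a *chain penalty*:

$$\psi(x)=\sum_{r=1}^d\Big(\sum_{i=1}^N\psi_{ir}(x_{ir})+\sum_{i=1}^{N-1}\phi_{ir}(x_{i+1,r}-x_{ir})\Big), \tag{2}$$

with closed convex $\psi_{ir},\phi_{ir}:\mathbb R\to\mathbb R\cup\{+\infty\}$. The function $f$ may couple all the blocks. The class (2) contains the fused lasso penalty [4], the total variation (TV)

$$\psi_{\rm TV}(x)=\lambda\sum_{i<N}\|x^{(i+1)}-x^{(i)}\|_1,$$

and the indicator $\psi_{\rm mon}$ of the entrywise constraints $x^{(1)}\le\dots\le x^{(N)}$.

**State of the art.** Random coordinate descent was accelerated in [3]. For separable $\psi$, the algorithm APPROX [2] has rate $\mathcal O(N^2/K^2)$ after $K$ block gradients. Chorobura, Glineur and Necoara [1] asked whether such acceleration survives for nonseparable $\psi$. Their bound for APPROX contains a weighted sum, along the iterates, of the defects

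$$\sum_{i=1}^N\big[\psi(z+U_ie^{(i)})-\psi(z)\big]-\big[\psi(z+e)-\psi(z)\big], \tag{3}$$

where $U_i$ embeds the $i$th block. In their TV experiment, APPROX stops at coordinate-wise minimizers that do not solve (1).

For the global minimum, FISTA [5] has rate $\mathcal O(N^3/K^2)$: a full gradient costs $N$ block gradients, and its Lipschitz constant can be $N$ times the block constant. The variance-reduced method of [6] also depends on the global constant, with a gain when the domain of $\psi$ lies in a subspace. Envelope methods [7], [8] require a quadratic $f$ or the proximal operator of the whole objective. Smoothing gives a rate $\mathcal O(1/K)$ that deteriorates with the weight $\lambda$ [8], [9]. Moving several neighboring variables together is an established remedy for TV [10], [11], but we know of no accelerated bound for it in terms of block constants. The lower bound in [12] uses separable instances, so it does not measure the cost of coupling.

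**Contributions.** We answer the question of [1] for chain penalties, with the global minimum as the target and block gradients as the cost.

(i) We split any displacement into about $\sqrt N$ local pieces and one coarse piece so that the analogue of (3) is nonpositive (Lemma 2).

(ii) We give a method with rate $N^{5/2}\|x_0-x^*\|_L^2/K^2$, up to factors logarithmic in $N$, $K$ and the ratio of the block constants (Theorem 1). The norm is the one used for APPROX, and no constant of $\psi$ appears. Up to these logarithms, the method needs $N^{1/4}$ times fewer block gradients than the bound for FISTA. It solves explicit convex subproblems involving $\psi$, one of them in all the variables, and we do not bound their arithmetic cost.

(iii) We prove the lower bound $\Omega(N^{5/2}/K^2)$ for every randomized method and $K\ge N^{5/4}$ (Theorem 2). It holds for $\psi_{\rm mon}$ and for $\psi_{\rm TV}$ with large enough $\lambda$, with equal block constants, a suitable starting point and quasi-polynomial $d$. Polynomial $d$ suffices at an arbitrarily small loss in the exponent. Hence the dimension-free rate of APPROX is unattainable for TV, even with the full proximal operator.

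Several ingredients are borrowed. These are sign-compatible decompositions [13], two-level splittings for nonsmooth problems [14], [15], variance reduction [16], stochastic mirror steps with averaging [17], and the inexact accelerated proximal point method [18], [19]. The lower bound builds on Nesterov's chain [20] and on the hidden directions and flat regions of [21]. Our additions are the coarse norm that controls sampling noise, the inner method that combines the two levels, and a branching hard instance for TV.

## II. PRELIMINARIES

We write $\nabla_if=U_i^T\nabla f$ and call $x_{\cdot r}=(x_{1r},\dots,x_{Nr})$ a *row* of $x$. Norms without a subscript are Euclidean. We take $N\ge4$.

*Assumption 1:*

A.1. The function $f$ is convex and differentiable, and $\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|$ for all $x,h,i$, where $L_i>0$.

A.2. The function $\psi$ is a proper chain penalty.

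A.3. Problem (1) has a solution $x^*$.

*Definition 1:* A *method with $K$ calls* knows $\psi$, the constants $L_i$ and a starting point $x_0\in\operatorname{dom}\psi$. In each call it chooses any pair $(x,i)$ and receives $f(x)$ and $\nabla_if(x)$. After at most $K$ calls it outputs a point. All its choices are measurable functions of a random seed and of the earlier answers.

Our algorithm does not use the values $f(x)$. We set

$$\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2,\qquad L(S)=\sum_{i\in S}L_i,\qquad \ell=\lfloor\sqrt N\rfloor,\qquad \chi=1+\ln\frac{\sum_iL_i}{\min_iL_i}.$$

For differentiable $\omega$, let $D_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$.

*Lemma 1:* Under A.1, for all $x,y,i$ and every $e$ supported on $s$ blocks,

$$\|\nabla_if(y)-\nabla_if(x)\|^2\le2L_iD_f(y,x),\qquad D_f(x+e,x)\le\tfrac s2\|e\|_L^2.$$

*Proof:* The function $D_f(\cdot,x)$ is nonnegative and satisfies A.1. A gradient step from $y$ in block $i$ with stepsize $1/L_i$ gives the first inequality. For the second, write $x+e$ as the average of the $s$ points $x+sU_ie^{(i)}$, and use convexity and A.1. ∎

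We need three more standard facts. First, if $\omega$ is differentiable, $\varphi-\omega$ is convex and $u$ minimizes $\varphi$, then

$$\varphi(u')\ge\varphi(u)+D_\omega(u',u)\quad\text{for all }u'. \tag{4}$$

Second, $\frac12\|\cdot\|_p^2$ is differentiable and $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$ [22]. Third, comparison with $\int dt/t$ shows that, for distinct indices $i_1,i_2,\dots$,

$$\sum_k\frac{L_{i_k}}{L_{i_1}+\dots+L_{i_k}}\le\chi. \tag{5}$$

## III. A TWO-LEVEL ALGORITHM

### A. A decomposition with nonpositive defect

Since $\ell^2\le N\le2\ell^2$, we can split $\{1,\dots,N\}$ into consecutive *segments* $I_1,\dots,I_\ell$ with $\ell\le|I_a|\le2\ell$. The *windows* are $W_a=I_a\cup I_{a+1}$ for $a=1:\ell$, where $I_{\ell+1}=\emptyset$.

Fix a segment $I$. Let $c$ be its first index with $L(\{j\in I:j\le c\})\ge L(I)/2$. For $u\in\mathbb R^N$ and $i\in I$, define

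$$\begin{array}{lll}
\sigma_i=L(\{j\in I:j\le i\}),&(\mathcal D_Iu)_i=\sqrt{\sigma_i}\,(u_i-u_{i+1}),&i<c,\\
\sigma_c=L(I),&(\mathcal D_Iu)_c=\sqrt{\sigma_c}\,u_c,&\\
\sigma_i=L(\{j\in I:j\ge i\}),&(\mathcal D_Iu)_i=\sqrt{\sigma_i}\,(u_i-u_{i-1}),&i>c.
\end{array}$$

The *coarse norm* on $(\mathbb R^d)^N$ is given by

$$\|u\|_{\rm c}^2=\sum_{r=1}^d\sum_{a=1}^\ell\|\mathcal D_{I_a}u_{\cdot r}\|_{1+1/\chi}^2.$$

The weights $\sigma_i$ increase toward $c$, and $N^{1/\chi}\le3$. Telescoping from $i$ to $c$ therefore gives

$$\sqrt{\sigma_i}\,|u_i|\le\|\mathcal D_Iu\|_1\le3\|\mathcal D_Iu\|_{1+1/\chi}.$$

This bounds the dual norm, while (5) bounds the weights:

$$\|\xi\|_{{\rm c}*}^2\le9\sum_{r,a}\Big(\sum_{i\in I_a}\frac{|\xi_{ir}|}{\sqrt{\sigma_i}}\Big)^2,\qquad\sum_{i=1}^N\frac{L_i}{\sigma_i}\le2\chi\ell. \tag{6}$$

*Lemma 2:* Every $e\in(\mathbb R^d)^N$ can be written as $e=e^0+\dots+e^\ell$, where $e^a$ is supported on $W_a$ for $a\ge1$ and

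$$\|e^0\|_{\rm c}^2\le36\chi\|e\|_L^2. \tag{7}$$

Moreover, for every chain penalty $h$ and every $\bar x\in\operatorname{dom}h$, these pieces satisfy

$$\sum_{a=0}^\ell\big[h(\bar x+e^a)-h(\bar x)\big]\le h(\bar x+e)-h(\bar x). \tag{8}$$

*Proof:* Both inequalities add over rows, so let $d=1$. Consider the level sets $\{i:e_i>t\}$ for $t>0$ and $\{i:e_i<t\}$ for $t<0$. If $\mathcal C_t$ is the family of maximal intervals of the set at level $t$, then

$$e=\int_{\mathbb R}\operatorname{sign}(t)\sum_{C\in\mathcal C_t}\mathbf 1_C\,dt.$$

Give $C$ the label $0$ if it contains a whole segment. Otherwise give it the label $a$ of the segment containing its left end; then $C\subseteq W_a$. Let $e^a$ be the part of the integral with label $a$.

Every nonzero contribution to entry $i$ has the sign of $e_i$. By maximality of the intervals, every nonzero contribution to the difference between entries $i+1$ and $i$ has the sign of $e_{i+1}-e_i$. Thus, if $e$ changes the scalar argument of a term of $h$ by $\tau$, then $e^a$ changes it by $\beta_a\tau$, where $\beta_a\ge0$ and $\sum_a\beta_a=1$. By convexity, the increment of this term under $e^a$ is at most $\beta_a$ times its increment under $e$. Summing proves (8).

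For (7), fix a segment $I$. An interval with label $0$ that meets $I$ does so in a prefix or a suffix $P$ of $I$. If $c\notin P$, then $\|\mathcal D_I\mathbf 1_P\|_1=\sqrt{L(P)}$. If $c\in P$, then $L(P)\ge L(I)/2$, and this norm equals $\sqrt{L(I)}+\sqrt{L(I\setminus P)}\le3\sqrt{L(P)}$.

At the levels $t$ and $-t$ together there are at most two such intervals, since they are disjoint and each contains an endpoint of $I$. Order $I$ as $i_1,i_2,\dots$ by decreasing $|e_i|$, and put $S_k=L_{i_1}+\dots+L_{i_k}$ and $S_0=0$. Then

$$\begin{aligned}
\|\mathcal D_Ie^0\|_1&\le6\int_0^\infty\sqrt{L(\{i\in I:|e_i|>t\})}\,dt
=6\sum_k|e_{i_k}|\big(\sqrt{S_k}-\sqrt{S_{k-1}}\big)\\
&\le6\sum_k\frac{|e_{i_k}|L_{i_k}}{\sqrt{S_k}}
\le6\Big(\chi\sum_{i\in I}L_ie_i^2\Big)^{1/2},
\end{aligned}$$

by Cauchy–Schwarz and (5). Since $\|\cdot\|_{1+1/\chi}\le\|\cdot\|_1$, squaring and summing over the segments gives (7). ∎

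### B. The inner method

Set $\Lambda=10^5\chi^3\ell$; we make no attempt to optimize constants. For a center $v$, consider the proximal subproblem

$$\Phi=f+h,\qquad h=\psi+\tfrac\Lambda2\|\cdot-v\|_L^2, \tag{9}$$

with minimizer $\hat x$ and optimal value $\Phi^*$. Note that $h$ is a chain penalty.

Fix $\bar x\in\operatorname{dom}\psi$ and put $H(e)=h(\bar x+e)-h(\bar x)$. We use variables $\mathbf u=(u^0,\dots,u^\ell)$, where $u^a$ is supported on $W_a$ for $a\ge1$. Define

$$H_a(u)=\tfrac14H(4u)\quad(a\ge1),\qquad H_0(u)=\tfrac14H(4u)+\tfrac{\Lambda}{18\chi}\|u\|_{\rm c}^2,$$

$$y(\mathbf u)=\bar x+\sum_{a=0}^\ell u^a,\qquad\Psi(\mathbf u)=f(y(\mathbf u))-f(\bar x)+\sum_{a=0}^\ell H_a(u^a).$$

The surrogate $\Psi$ keeps $f$ exact, and its remaining part is separable in $u^0,\dots,u^\ell$. It is closed and strongly convex, with $\Psi(0)=0$. Let $\mathbf u_*$ be its minimizer and $\Psi^*=\Psi(\mathbf u_*)$.

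*Lemma 3:* For all $\mathbf u$ we have $\Phi(y(\mathbf u))\le\Phi(\bar x)+\Psi(\mathbf u)$. Moreover, $\Psi^*\le-\frac18(\Phi(\bar x)-\Phi^*)$.

*Proof:* Group the windows by their index modulo $3$. No term of $h$ involves two windows of the same group, so $H$ is additive over the pieces in a group. Convexity, applied to the three groups and $u^0$, gives $H(\sum_au^a)\le\frac14\sum_aH(4u^a)$. This proves the first claim.

Next, let $e=\hat x-\bar x$. Decompose $e/2=\sum_ae^a$ by Lemma 2 and take $u^a=e^a/4$. By (8) and strong convexity,

$$\sum_a\tfrac14H(4u^a)\le\tfrac14H(e/2)\le\tfrac18H(e)-\tfrac\Lambda{32}\|e\|_L^2.$$

By (7), $\frac\Lambda{18\chi}\|u^0\|_{\rm c}^2\le\frac\Lambda{32}\|e\|_L^2$. Finally, $f(\bar x+e/8)-f(\bar x)\le\frac18(f(\hat x)-f(\bar x))$. Adding the three inequalities proves the second claim. ∎

An exact gradient for the coarse variable would cost $N$ calls. We instead sample one block per segment and take a mirror step based on

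$$\omega(u)=2\Lambda\|u\|_L^2+\tfrac\Lambda{18\chi}\|u\|_{\rm c}^2.$$

The function $H_0-\omega$ is convex, and

$$D_\omega(u',u)\ge2\Lambda\|u'-u\|_L^2+\tfrac\Lambda{18\chi^2}\|u'-u\|_{\rm c}^2. \tag{10}$$

**Algorithm 1** $\mathrm{Inner}(v,\bar x)$

Compute $\nabla f(\bar x)$. Set $\mathbf u_0=0$, $z_0=0$ and $\alpha=1/\ell$.

**for** $t=0:2\ell-1$ **do**

1. Set $y_t=y(\mathbf u_t)$. Draw $a\in\{1,\dots,\ell\}$ and $i_b\in I_b$ for $b=1:\ell$, uniformly and independently.
2. Leave the other window variables unchanged and compute, over $w$ supported on $W_a$,
$$u^a_{t+1}=\arg\min_w\ \langle\nabla f(y_t),w\rangle+H_a(w)+4\ell\|w-u_t^a\|_L^2.$$
3. Set $g_t=\nabla f(\bar x)+\sum_b|I_b|\,U_{i_b}\big(\nabla_{i_b}f(y_t)-\nabla_{i_b}f(\bar x)\big)$.
4. Compute $z_{t+1}=\arg\min_z\ \alpha\big[\langle g_t,z\rangle+H_0(z)\big]+(1-\alpha)D_\omega(z,z_t)$.
5. Set $u^0_{t+1}=(1-\alpha)u^0_t+\alpha z_{t+1}$.

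**end for**

Return $y(\mathbf u_{2\ell})$.

Step 2 needs at most $4\ell$ calls and Step 3 needs $\ell$ calls. The total is at most $N+10\ell^2\le11N$.

*Lemma 4:* Under Assumption 1, the output $x^+$ of Algorithm 1 satisfies

$$\mathbb E[\Phi(x^+)-\Phi^*]\le\tfrac{15}{16}\big(\Phi(\bar x)-\Phi^*\big).$$

*Proof:* Put $E_t=\Psi(\mathbf u_t)-\Psi^*$, $V_t=D_\omega(u_*^0,z_t)$ and $y_*=y(\mathbf u_*)$. Write $\mathbb E_t$ for the expectation over the draws of iteration $t$. By (4),

$$E_t\ge D_f(y_t,y_*)+D_\omega(u_t^0,u_*^0)+2\Lambda\sum_{a\ge1}\|u_t^a-u_*^a\|_L^2. \tag{11}$$

Since $\omega$ is homogeneous of degree two, $V_0=\omega(u^0_*)=D_\omega(0,u_*^0)\le E_0$.

*Sampling error.* Let $\Delta=\nabla f(y_t)-\nabla f(\bar x)$ and $\xi=\nabla f(y_t)-g_t$, so that $\mathbb E_t\xi=0$. Comparing both gradients with $\nabla f(y_*)$, Lemma 1 and (11) give $\|\Delta^{(i)}\|^2\le4L_i(E_t+E_0)$. For every row and segment, Cauchy–Schwarz gives

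$$\mathbb E_t\Big(\sum_{i\in I_b}\frac{|\xi_{ir}|}{\sqrt{\sigma_i}}\Big)^2\le4|I_b|\sum_{i\in I_b}\frac{\Delta_{ir}^2}{\sigma_i}.$$

Hence (6) implies $\mathbb E_t\|\xi\|_{{\rm c}*}^2\le576\chi\ell^2(E_t+E_0)$. We may replace $u_*^0$ by $z_t$ in the next expectation because $\mathbb E_t\xi=0$. Using (10), $1-\alpha\ge\frac12$ and Young's inequality, we obtain

$$\begin{aligned}
&\mathbb E_t\big[\alpha\langle\xi,z_{t+1}-u_*^0\rangle-(1-\alpha)D_\omega(z_{t+1},z_t)\big]\\
&\qquad\le\frac{9\chi^2\alpha^2}{\Lambda}\,\mathbb E_t\|\xi\|_{{\rm c}*}^2
\le\alpha\,\frac{5184\chi^3\ell}{\Lambda}(E_t+E_0).
\end{aligned}\tag{12}$$

*One iteration.* For $a\ge1$, let $w^a$ be the result of Step 2 if window $a$ is drawn, and let $w^0=z_{t+1}$. Then $y_{t+1}-y_t=e_1+e_2$, with $e_1=w^a-u_t^a$ and $e_2=\alpha(w^0-u_t^0)$. By convexity and Lemma 1,

$$D_f(y_{t+1},y_t)\le\tfrac12D_f(y_t+2e_1,y_t)+\tfrac12D_f(y_t+2e_2,y_t)\le4\ell\|e_1\|_L^2+N\|e_2\|_L^2.$$

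Write $m_a(w)=\langle\nabla f(y_t),w\rangle+H_a(w)$. Each window has probability $\alpha$, the function $H_0$ is convex, and $N\alpha\le4\ell$. Therefore

$$\mathbb E_tE_{t+1}\le E_t+\alpha\sum_{a=0}^\ell\mathbb E_t\big[m_a(w^a)-m_a(u_t^a)+4\ell\|w^a-u_t^a\|_L^2\big]. \tag{13}$$

For $a\ge1$, replacing $w^a$ by $u_*^a$ can only increase the bracket. For $a=0$, applying (4) to Step 4 gives

$$\alpha m_0(w^0)\le\alpha m_0(u_*^0)+(1-\alpha)V_t-V_{t+1}+\alpha\langle\xi,z_{t+1}-u_*^0\rangle-(1-\alpha)D_\omega(z_{t+1},z_t).$$

Convexity of $f$ implies $\sum_a[m_a(u_*^a)-m_a(u_t^a)]\le-E_t$. By (10) and (11), the remaining squared norms in the brackets of (13) contribute at most

$$8\ell\Big(\|z_{t+1}-u_*^0\|_L^2+\sum_{a\ge0}\|u_t^a-u_*^a\|_L^2\Big)\le\frac{4\ell}\Lambda(V_{t+1}+E_t).$$

We now use (12) and $(5184\chi^3+4)\ell/\Lambda\le1/16$ to get

$$\mathbb E_t\big[E_{t+1}+(1-\tfrac\alpha{16})V_{t+1}\big]\le(1-\tfrac{15\alpha}{16})E_t+(1-\alpha)V_t+\tfrac\alpha{16}E_0.$$

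*Unrolling.* Let $P_t=\mathbb E[E_t+(1-\frac\alpha{16})V_t]$. Since $1-\alpha\le(1-\frac{15\alpha}{16})(1-\frac\alpha{16})$, we have

$$P_{t+1}\le(1-\tfrac{15\alpha}{16})P_t+\tfrac\alpha{16}E_0.$$

As $P_0\le2E_0$, it follows that $P_{2\ell}\le(2e^{-15/8}+\frac1{15})E_0\le E_0/2$. Since $E_0=-\Psi^*$, we obtain $\mathbb E\Psi(\mathbf u_{2\ell})\le\Psi^*/2$. Lemma 3 completes the proof. ∎

### C. Acceleration

**Algorithm 2** Accelerated two-level coordinate descent

Given $x_0\in\operatorname{dom}\psi$, set $s_0=x_0$.

**for** $k\ge0$ **do**

1. Set $\theta_k=2/(k+2)$ and $v_k=(1-\theta_k)x_k+\theta_ks_k$.
2. Compute $\bar x=\arg\min_x\ \langle\nabla f(v_k),x\rangle+\psi(x)+\frac{\Lambda+N}2\|x-v_k\|_L^2$.
3. Repeat $\lceil16\ln(2N(k+2)^4)\rceil$ times: $\bar x\leftarrow\mathrm{Inner}(v_k,\bar x)$.
4. Set $x_{k+1}=\bar x$ and $s_{k+1}=s_k+(x_{k+1}-v_k)/\theta_k$.

**end for**

*Theorem 1:* Let Assumption 1 hold. For every $k\ge1$, Algorithm 2 computes $x_k$ with $\mathcal O(Nk\ln(Nk))$ calls, and

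$$\mathbb E[F(x_k)-F^*]\le\frac{8\Lambda\|x_0-x^*\|_L^2}{k^2}.$$

Consequently, there is an absolute constant $C$ such that, for $K\ge CN\ln N$, the last iterate $x$ completed within $K$ calls satisfies

$$\mathbb E[F(x)-F^*]\le C\chi^3(\ln K)^2\,\frac{N^{5/2}\|x_0-x^*\|_L^2}{K^2}.$$

*Proof:* Define

$$Q_k=\frac{k(k+2)}4\big(F(x_k)-F^*\big)+\frac\Lambda2\|s_k-x^*\|_L^2.$$

Fix $k$ and condition on the past. Let $\Phi$ and $\hat x$ be as in (9) with $v=v_k$. Put $\theta=\theta_k$, $\beta=(k+2)^{-2}$ and $y=(1-\theta)x_k+\theta x^*$. Then

$$y-v_k=\theta(x^*-s_k),\qquad y-x_{k+1}=\theta(x^*-s_{k+1}).$$

Since $(1-\theta)/\theta^2=k(k+2)/4$, strong convexity of $\Phi$ and convexity of $F$ give

$$\Phi^*-F^*+\tfrac\Lambda2\|y-\hat x\|_L^2\le\Phi(y)-F^*\le\theta^2Q_k. \tag{14}$$

By Lemma 1, the point computed in Step 2 satisfies

$$\Phi(\bar x)-\Phi^*\le\tfrac N2\|\hat x-v_k\|_L^2\le\tfrac N\Lambda(\Phi^*-F^*)\le N\theta^2Q_k.$$

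Let $\varepsilon=\Phi(x_{k+1})-\Phi^*$. Lemma 4 and Step 3 imply $\mathbb E\varepsilon\le\beta^2\theta^2Q_k/2$. Also, $\frac\Lambda2\|x_{k+1}-\hat x\|_L^2\le\varepsilon$. By Young's inequality, $\Phi^*\ge F^*$ and (14),

$$\begin{aligned}
\theta^2Q_{k+1}&\le F(x_{k+1})-F^*+\tfrac\Lambda2\|y-x_{k+1}\|_L^2\\
&\le\Phi^*-F^*+(1+\beta)\tfrac\Lambda2\|y-\hat x\|_L^2+(2+1/\beta)\varepsilon\\
&\le(1+\beta)\theta^2Q_k+(2+1/\beta)\varepsilon.
\end{aligned}$$

Thus $\mathbb EQ_{k+1}\le(1+2(k+2)^{-2})\,\mathbb EQ_k$. The product of all these factors is less than $4$, so $\mathbb EQ_k\le2\Lambda\|x_0-x^*\|_L^2$. This is the first bound.

Iteration $k$ uses $\mathcal O(N\ln(N(k+2)))$ calls. Hence $K\ge CN\ln N$ calls complete $\Omega(K/(N\ln K))$ iterations, which gives the second bound. ∎

## IV. LOWER BOUND

The hard instance is a chain of trees. Total variation ties together clusters of $\ell$ blocks, which lengthens the chain by a factor $\sqrt\ell$ at a given accuracy. Branching forces a method to spend $\Omega(N)$ calls per level.

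### A. The hard instance

Fix integers $p\ge2$ and $J\ge1$ with $T:=pJ\ge\sqrt\ell$, and set

$$M=\ell^2,\qquad b=\sqrt{\ell/T},\qquad\mu=\frac{\ell}{64T^2},\qquad\delta=\frac1{192\,T^{5/2}}.$$

Divide the first $M$ blocks into $\ell$ *clusters* of $\ell$ consecutive blocks.

Consider pairs $\nu=(j,w)$, where $1\le j\le J$ and $w$ is a word over $\{1,\dots,M\}$. Such a pair is a *node* if $1\le|w|\le p$, a *leaf* if $|w|=p$, and a *link* if $0\le|w|<p$. Write $\nu i=(j,wi)$. For a node $\nu$, let $C(\nu)$ be the cluster containing the last letter of $w$.

Let $\mathbb R^d$ be the orthogonal sum of one copy of $\mathbb R^{d_0}$ per node, with $d_0$ chosen below. For each node take a unit vector $q_\nu$ in its own copy. For nodes $\nu$ and for $j=1:J$, define

$$o_\nu(y)=\sum_{i\in C(\nu)}\langle q_\nu,y^{(i)}\rangle,\qquad G_j(y)=\ell^{-p}\sum_{|w|=p}o_{(j,w)}(y).$$

For the empty word put $o_{(1,\emptyset)}=b$ and $o_{(j+1,\emptyset)}=G_j$. For each link $\nu=(j,w)$, set

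$$a_\nu(y)=o_\nu(y)-\sum_{i=1}^M\langle q_{\nu i},y^{(i)}\rangle,\qquad\pi_\nu=\ell^{-|w|}.$$

We regard $a(y)$ and $\pi$ as vectors indexed by the links; then $\|\pi\|^2=T$. Finally, let

$$\rho(y)=\sqrt{1+\|y\|^2},\qquad r(y)=\big(a(y)-\delta\rho(y)\pi\big)_+,\qquad g(y)=\tfrac12\|r(y)\|^2+\tfrac\mu2\|y\|^2.$$

Call an index $i<N$ *inner* if $i$ and $i+1$ lie in the same cluster, and *outer* otherwise. Let $x_0^{(1)}=0$, and let $x_0^{(i+1)}-x_0^{(i)}$ equal $0$ for inner $i$ and $2\cdot\mathbf 1$ for outer $i$. The smooth term is

$$f(x)=g(x-x_0)+\begin{cases}-\lambda\sum_{i\text{ outer}}\langle\mathbf 1,x^{(i+1)}-x^{(i)}\rangle&\text{if }\psi=\psi_{\rm TV},\ \lambda\ge\ell,\\[2pt]
\ \ \ell\sum_{i\text{ inner}}\langle\mathbf 1,x^{(i+1)}-x^{(i)}\rangle&\text{if }\psi=\psi_{\rm mon}.\end{cases}$$

*Lemma 5:* In both cases Assumption 1 holds with $L_i=5$, and $\|x_0-x^*\|\le1$. If $G_J(y)\le\delta\rho(y)$, then $F(x_0+y)-F^*\ge\frac32\mu$.

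*Proof:* *Convexity and smoothness.* Write $a(y)=a(0)+Ay$. Each $AU_i$ is the difference of two matrices, each having orthogonal rows of norm at most one. Thus $\|AU_i\|\le2$ and $\|A\|\le2\ell$. It follows that $\|r(y)\|\le b+2\ell\|y\|\le3\ell\rho(y)$.

The gradient of $g$ is locally Lipschitz. On any line with direction $h$, the second derivative of $g$ equals almost everywhere

$$\sum_{\nu:\,r_\nu>0}\big((Ah)_\nu-\delta\pi_\nu\langle\nabla\rho,h\rangle\big)^2-\delta\langle\pi,r\rangle\langle\nabla^2\rho\,h,h\rangle+\mu\|h\|^2.$$

This is nonnegative, since $0\preceq\nabla^2\rho\preceq I/\rho$ and $3\ell\delta\sqrt T=\mu$. For $h$ supported on one block, it is at most $((2+\delta\sqrt T)^2+\mu)\|h\|^2\le5\|h\|^2$. This proves A.1.

*The solution.* Let $\Theta(y)=\sum_{i\text{ inner}}\|y^{(i+1)}-y^{(i)}\|_1$. In both cases

$$F(x_0+y)\ge g(y)+\ell\,\Theta(y), \tag{15}$$

with equality if $\|y\|\le1$ and $y$ is constant on each cluster. Define $y_\circ$ by

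$$y_\circ^{(i)}=\sum_{\nu=(j,w):\ i\in C(\nu)}b\,\ell^{-|w|-1}q_\nu.$$

It is constant on each cluster, and $\|y_\circ\|^2=Tb^2/\ell=1$. Moreover, $o_\nu(y_\circ)=b\ell^{-|w|}$ and $G_j(y_\circ)=b$, so $a(y_\circ)=0$. Hence $F^*\le\mu/2$. By (15), a solution exists and $\|x_0-x^*\|\le1$.

*The gap.* Let $i(\nu)$ be the last letter of a node. Collecting terms gives

$$Z(y):=\langle\pi,a(y)\rangle+G_J(y)-b=\sum_{\text{nodes }\nu}\ell^{-|w|}\big(o_\nu(y)-\ell\langle q_\nu,y^{(i(\nu))}\rangle\big).$$

This linear form vanishes on vectors that are constant on each cluster. By its definition, the blocks of its gradient have norm at most $2\sqrt T+1\le3\sqrt T$. Comparing each block of $y$ with the first block of its cluster therefore gives $|Z(y)|\le3\sqrt T\,\ell\,\Theta(y)$.

Suppose that $G_J(y)\le\delta\rho(y)$ and $F(x_0+y)\le2\mu$. By (15), we have $\|r(y)\|\le2\sqrt\mu$, $\rho(y)\le3$ and $\ell\Theta(y)\le2\mu$. Since $a\le r+\delta\rho\pi$ entrywise,

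$$b=\langle\pi,a(y)\rangle+G_J(y)-Z(y)\le2\sqrt{T\mu}+3\delta(T+1)+6\sqrt T\mu.$$

Each of the three terms on the right is at most $b/4$, a contradiction. Thus $G_J(y)\le\delta\rho(y)$ implies $F(x_0+y)>2\mu\ge F^*+\frac32\mu$. ∎

### B. Progress of an arbitrary method

*Lemma 6:* Let the $q_\nu$ be independent and uniform on their unit spheres. One can choose $d_0$ so that $d=(N^pT)^{\mathcal O(1)}$ and the following holds. If

$$K\le\frac{NT}{12}(6T)^{-7/p}, \tag{16}$$

then the output $x_0+y$ of any method with $K$ calls satisfies $G_J(y)\le\delta\rho(y)$ with probability at least $2/3$.

*Proof:* The linear term in $f$ does not depend on the $q_\nu$, so we treat calls as calls to $g$ at $y=x-x_0$. Put

$$B=\max\{1,\lfloor pM(6T)^{-7/p}/3\rfloor\}.$$

Since $M\ge N/2$, condition (16) gives $K\le JB$. We may assume that exactly $JB$ calls are made, and split them into $J$ phases of $B$ calls. We treat the output as one further time in phase $J$.

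At a time in phase $j$, call $(j',w)$ *known* if $j'<j$, or if $j'=j$ and $w$ is a subsequence of the block indices already called in this phase. Known pairs stay known. If a link $\nu$ is unknown, so are all the nodes $\nu i$. The number of known leaves $(j,w)$ during phase $j$ is at most

$$\binom Bp\le M^p(6T)^{-7}. \tag{17}$$

Here we used $\binom Bp\le(3B/p)^p$ and $\binom1p=0$.

*A truncated run.* Run the method with an oracle that omits from $g$ the terms $\frac12r_\nu^2$ of the currently unknown links. Its answer to $(y,i)$ is determined by $y$, the inner products $\langle q_\nu,y^{(i')}\rangle$, and the vectors $q_\nu$ of the nodes known at the next time. Indeed, for a known link $\nu$, the only vector of an unknown node that can occur in $\nabla_ia_\nu$ is $q_{\nu i}$.

Fix a node $\nu$ and condition on the seed and on all the other vectors. While $\nu$ is unknown, this run depends on $q_\nu$ only through its inner products with the blocks of the chosen points. There are at most $n=N(JB+1)$ such blocks. Project them onto the copy of $\mathbb R^{d_0}$ belonging to $\nu$, and orthonormalize the projections in order.

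Given the inner products with the first $k$ resulting directions, the remaining part of $q_\nu$ is uniform on a sphere of radius at most one in their orthogonal complement. The next squared inner product therefore has conditional mean at most $1/(d_0-k)$. Hence the projection of $q_\nu$ onto the span of all these directions has mean squared norm at most $n/(d_0-n)$.

There are at most $TM^p$ n odes. Put $\tau=\delta\ell^{-p}/(4M)$ and $d_0=n+\lceil3nTM^p/\tau^2\rceil$, so that $d=(N^pT)^{\mathcal O(1)}$. Markov's inequality and a union bound show that, with probability at least $2/3$,

$$|\langle q_\nu,y^{(i)}\rangle|\le\tau\|y\| \tag{18}$$

for every chosen point $y$, every block $i$ and every node $\nu$ unknown at that time.

*The two runs agree.* Assume (18), and consider a point $y$ chosen in phase $j$. An unknown link with a nonempty word satisfies

$$a_\nu(y)\le2M\tau\|y\|\le\delta\pi_\nu\rho(y).$$

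Next let $j'\ge j$. The vectors representing the linear forms $o_\nu$ of the leaves are orthogonal and have norm $\sqrt\ell$. By (17) and $\ell\le T^2$, the known leaves contribute at most $\sqrt{\ell(6T)^{-7}}\,\|y\|\le\delta\|y\|/2$ to $G_{j'}(y)$. The unknown leaves contribute at most $\ell^{p+1}\tau\|y\|\le\delta\|y\|/4$. Thus

$$G_{j'}(y)\le\tfrac34\delta\|y\|\qquad(j\le j'\le J). \tag{19}$$

Since $M\tau\le\delta/4$, each unknown link $\nu=(j'+1,\emptyset)$ also satisfies $a_\nu(y)\le\delta\rho(y)$.

All omitted terms therefore have zero value and zero gradient at the chosen points. By induction, the truncated run and the true run coincide. Inequality (19) at the output proves the lemma. ∎

*Theorem 2:* Let $N\ge4$, $K\ge N^{5/4}$ and $L,R>0$. Let $\psi=\psi_{\rm mon}$, or $\psi=\psi_{\rm TV}$ with $\lambda\ge\sqrt NLR$. There are $d=N^{\mathcal O(\ln K)}$ and $x_0\in\operatorname{dom}\psi$ with the following property. For every method with $K$ calls, there is an $f$ such that Assumption 1 holds with $L_i=L$ and $\|x_0-x^*\|\le R$, and the output $x$ satisfies

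$$\mathbb E[F(x)-F^*]\ge c\,\frac{N^{5/2}LR^2}{K^2},$$

where $c>0$ is an absolute constant. For each fixed $\eta>0$, the same holds with $d\le K^{C_\eta}$ and with $c_\eta(N/K)^\eta$ in place of $c$, where $c_\eta,C_\eta>0$ depend only on $\eta$.

*Proof:* Under (16), Lemmas 5 and 6 give an expected gap of at least $\mu$. By averaging, the same bound holds for some fixed choice of the $q_\nu$.

Now replace $F(x)$ by $\frac{LR^2}5F(x/R)$ and $x_0$ by $Rx_0$. This multiplies the TV weight by $LR/5$, so every weight allowed in the statement can be obtained. The gap becomes at least

$$\frac{\ell LR^2}{320\,T^2}. \tag{20}$$

For the first claim, take $T_0=\lceil100K/N\rceil$ and $p=\lceil7\log_2(12T_0)\rceil\le T_0$. Let $T$ be the least multiple of $p$ that is at least $T_0$. Then $\sqrt\ell\le T\le2T_0$ and $(6T)^{-7/p}\ge1/2$, so (16) holds. Substituting $T\le202K/N$ in (20) proves the claim.

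For the second claim, fix an integer $p>7$ with $2p/(p-7)\le2+\eta$. Let $T$ be the least multiple of $p$ that is at least $(72K/N)^{p/(p-7)}$. Again $T\ge\sqrt\ell$ and (16) holds, and (20) gives the result. ∎

## V. CONCLUSIONS

For convex problems with a chain penalty, random block coordinate descent can be accelerated to the global minimum. With equal block constants and $\varepsilon\le c'LR^2$ for a small absolute constant $c'>0$, the worst-case number of block gradients needed for expected accuracy $\varepsilon$, over all block dimensions, is $N^{5/4}\sqrt{LR^2/\varepsilon}$ up to logarithmic factors. Of the factor $\sqrt N$ that APPROX gains over full gradients on separable problems, a factor $N^{1/4}$ survives.

We have not decided the conjecture of [1] on the defects along the iterates of APPROX itself, which concerns coordinate-wise minimizers. Theorem 1 covers scalar blocks, but Theorem 2 does not, so the exponent may be smaller when $d=1$. We also leave open an efficient implementation of the coarse step.
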